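\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\begin{frontmatter}
\title{Graphical Games, Local Perturbations and Logit Dynamics in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the logit dynamics of two-action graphical games on $\Z^d$ that differ from a potential game only within a bounded group of players. The harmonic component of such a game is confined to that group, and we ask whether its effect on the stationary distribution is confined too. For $d\le2$, a theorem of Holley and Stroock implies that far from the group one recovers a Markov random field of the potential. We prove that this fails for every $d\ge3$: for suitable potentials of uniformly bounded range and strength, which are not translation invariant, a local perturbation has an effect of constant size arbitrarily far away. It follows that a stochastic Ising model on $\Z^3$ with a bounded, finite-range, inhomogeneous potential can have a stationary measure that is not Gibbs. We also show that, for suitable potentials on $\Z^3$, a local perturbation moves the stationary distribution of $N$ players by $N^{1-\delta}$ in relative entropy.
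\end{abstract}
\end{frontmatter}

\section{Introduction}
Graphical games (\cite{KLS}) describe populations in which every player reacts to a few neighbours. When such a game has a potential, its long-run behaviour under noisy best response is well understood. The stationary distribution of the logit dynamics is the Gibbs measure of the potential (\cite{Blume}), and this is a Markov random field on the graph of the game (\cite{BT}).

A general game has, besides its potential and non-strategic components, a harmonic one (\cite{CMOP}). The graphical structure of these components was determined in \cite{ACF,ACF2}. An example in the first of these papers shows that, when a potential game is perturbed locally, the harmonic component stays near the perturbation. That paper closes by proposing applications to Markov random fields and to perturbations of potential games. The two proposals meet in one question: \emph{far from the support of the harmonic component, is long-run behaviour still described by a Markov random field of the potential?}

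Existing perturbation results do not answer it. The bounds of \cite{COP} for near-potential games deteriorate with the size of the game, and those of \cite{LLS} assume decay of correlations. \cite{BBM} show that stochastic stability is fragile, but in the limit of vanishing noise and without geometry. \cite{ACFV} treat pure Nash equilibria.

The closest results come from probability theory, where the logit dynamics of a two-action potential game is called a stochastic Ising model. \cite{HS} proved that on $\Z$ and $\Z^2$ all of its stationary measures are Gibbs, for bounded finite-range potentials that need not be translation invariant. This gives a positive answer to our question for $d\le2$. In higher dimension the same conclusion is known when the potential and the measure are translation invariant (\cite{Holley}; see \cite[Ch.~IV]{Liggett}). Counterexamples exist on regular trees (\cite{LT}). To the best of our knowledge, it has remained open whether the Holley--Stroock theorem holds for $d\ge3$.

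We show that the answer to both questions is negative for $d\ge3$. In our main result, Theorem \ref{theo:main}, a bounded group of players keeps a second bounded group cycling through its action profiles, at a rate that does not decay with the distance between the groups. All players outside the first group have the utilities of an exact potential game. Corollary \ref{coro:HS} deduces that the Holley--Stroock theorem is sharp in the dimension. Theorem \ref{theo:entropy} shows that a local perturbation can also have an almost extensive effect on the population as a whole. Our potentials are built for the purpose: they are not translation invariant, and their range and strength are large constants.

The construction imitates a mechanical transmission. Groups of players behave as rotors, and the potential couples them as gears. The perturbation applies a torque to one rotor. A tree of shafts spreads the motion until it is so slow that almost nothing is dissipated, and a second tree collects it again. Such trees fit in three dimensions and not in two.

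Several ingredients are classical. We use entropy production (\cite{Holley,Schnakenberg}), canonical paths (\cite{JS}) and the Peierls argument. Our trees resemble those used by \cite{DS} to prove transience of $\Z^3$. Protection by blocks of growing size goes back to \cite{Cirelson}. Our rotors and twists are akin, respectively, to the ring model of \cite{BBS} and the disorder variables of \cite{KC}.

\section{Graphical games and logit dynamics}

\subsection{Graph-theoretic notation}
Players form a set $\mc V\subseteq\Z^d$, and distances are taken in the supremum norm. The graph $\mc G_R$ links players at distance at most $R$. Every player has actions $\pm1$, and $\mc X=\{\pm1\}^{\mc V}$. We write $x^i$ for the profile obtained from $x$ by switching the action of $i$. A function is \emph{local} if it depends on finitely many actions.

\subsection{Potential games and local perturbations}
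A \emph{potential} of range $R$ and strength $J$ is a sum $\phi=\sum_{\mc C}\phi_{\mc C}(x_{\mc C})$ over the sets $\mc C\subseteq\mc V$ of diameter at most $R$, with $|\phi_{\mc C}|\le J$. The sum is formal when $\mc V$ is infinite. It defines the potential $\mc G_R$-game $u^\phi$ with utilities $u_i^\phi=\sum_{\mc C\ni i}\phi_{\mc C}$.

A game $u$ is a \emph{local perturbation} of $u^\phi$ on a set $\mc U$ of diameter at most $R$ if the following holds. For $i\notin\mc U$ we have $u_i=u_i^\phi$. For $i\in\mc U$, the difference $u_i-u_i^\phi$ depends only on $x_{\mc U}$ and is bounded by $1$. Then $u$ is a $\mc G_R$-game. Since $u-u^\phi$ is a game among the players of $\mc U$ alone, so is the harmonic component $u_{\mc H}$ of $u$.

\subsection{Logit dynamics and dissipation}
A \emph{form} is a family $\xi=(\xi_i)_{i\in\mc V}$ of functions with $\xi_i(x^i)=-\xi_i(x)$. A game $u$ and a function $F$ define the forms
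$$(du)_i(x)=u_i(x^i)-u_i(x),\quad (dF)_i(x)=F(x^i)-F(x).$$
In the \emph{logit dynamics}, player $i$ switches action at rate
$$c_i(x)=1/(1+\exp(-(du)_i(x))).$$
The noise level is absorbed in the utilities.

A probability measure is a \emph{Gibbs measure} of $\phi$ if, for every $i$, the conditional law of $x_i$ given all other actions is proportional to $\exp u_i^\phi$. These are the Markov random fields of the potential, and they are the reversible measures of the logit dynamics of $u^\phi$. Under any of them, $c_i\xi_i$ has mean zero for every local form $\xi$, where $c_i$ are the rates of $u^\phi$. For finite $\mc V$ the only one is $\mu\propto\exp\phi$.

Let $\mc V$ be finite, let $u$ be any game, and let $\rho$ be its unique stationary distribution. The \emph{flux} of a form is $\langle\xi\rangle=\E_\rho\sum_ic_i\xi_i$. Stationarity means that $\langle dF\rangle=0$ for all $F$. With $j_i(x)=\rho(x)c_i(x)$, the \emph{dissipation} of player $i$ is
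$$\mc D_i=\frac12\sum_x\big(j_i(x)-j_i(x^i)\big)\log\frac{j_i(x)}{j_i(x^i)}\ge0.$$
We put $\mc D_{\mc S}=\sum_{i\in\mc S}\mc D_i$ and $\mc D=\mc D_{\mc V}$. The following facts are standard.

\begin{prop}\label{prop:diss}
We have $\mc D=\langle du\rangle=\langle du_{\mc H}\rangle$, and
\be\label{eq:hell}\sum_x\Big(\sqrt{j_i(x)}-\sqrt{j_i(x^i)}\Big)^2\le\mc D_i.\ee
If $\xi_i=0$ for all $i\notin\mc S$, then
\be\label{eq:CS}\langle\xi\rangle^2\le\mc D_{\mc S}\;\E_\rho\sum_i\xi_i^2.\ee
\end{prop}
\begin{pf}
The number $\mc D$ is the flux of the form $\log(j_i(x)/j_i(x^i))$, which equals $du-d\log\rho$. The form $du-du_{\mc H}$ is of type $dF$. This gives the first claim. Inequality \eqref{eq:hell} follows from $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. For \eqref{eq:CS}, write $\langle\xi\rangle=\frac12\sum_{i,x}(j_i(x)-j_i(x^i))\xi_i(x)$, factor the difference of squares, and use Cauchy--Schwarz and \eqref{eq:hell}. \qed
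\end{pf}

In particular $\mc D\le\sum_i\|(du_{\mc H})_i\|_\infty^2$. So a local perturbation can keep only a bounded number of players noticeably away from reversibility. The issue is where these players can be.

\section{The reach of local perturbations}

Let $\phi$ be a potential on $\Z^d$. A \emph{receding perturbation} of $\phi$ is a sequence of games $u^n$ on cubes $\mc V_n\uparrow\Z^d$ such that:
\begin{itemize}
\item $u^n$ is a local perturbation of $u^{\phi^n}$ on a set $\mc U_n$ whose distance from the origin tends to infinity;
\item $\phi^n$ has the same range and strength as $\phi$, and for each $\mc C$ we have $\phi^n_{\mc C}=\phi_{\mc C}$ for all large $n$.
\end{itemize}
Let $\rho_n$ be the stationary distribution of $u^n$. For a local function $F$ and large $n$, the identity $\E_{\rho_n}\sum_ic_i(dF)_i=0$ involves only the rates of $u^\phi$. Local functions are a core for the generator (\cite[Ch.~I]{Liggett}). Hence every weak limit point of $(\rho_n)$ is stationary for the logit dynamics of $u^\phi$.

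The theorem of \cite{HS} states that, for $d\le2$ and a potential of finite range and strength, every such stationary measure is Gibbs. Our main result shows that three dimensions behave differently.

\begin{thm}\label{theo:main}
There exist a potential $\phi$ on $\Z^3$ of finite range and strength, a receding perturbation $(u^n)$ of $\phi$, a local function $F$ and $\varepsilon>0$ such that
\begin{itemize}
\item $\E_\mu F=0$ for every Gibbs measure $\mu$ of $\phi$;
\item $\E_{\rho_n}F\ge\varepsilon$ for every $n$.
\end{itemize}
\end{thm}

Indifferent players can be added to pass from $\Z^3$ to $\Z^d$. Taking a weak limit point then gives the following consequences.

\begin{cor}\label{coro:HS}
For every $d\ge3$ there is a two-action potential game on $\Z^d$, of finite range and strength, whose logit dynamics has a stationary measure that is neither Gibbs nor reversible.
\end{cor}

\begin{cor}
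The following holds if and only if $d\le2$: for every potential $\phi$ on $\Z^d$ of finite range and strength and every receding perturbation of $\phi$, all limit points of $(\rho_n)$ are Gibbs measures of $\phi$.
\end{cor}

Our second result concerns the relative entropy $H(\rho|\mu)=\E_\rho\log(\rho/\mu)$. A local perturbation that is itself a potential game produces a bounded relative entropy. Changing the boundary condition of a cube of $N$ players in $\Z^3$ produces at most $O(N^{2/3})$. A local harmonic component can do much more.

\begin{thm}\label{theo:entropy}
For every $\delta>0$ there are $R$ and $J$ with the following property. For arbitrarily large cubes $\mc V\subset\Z^3$, there are a potential on $\mc V$ of range $R$ and strength $J$, with Gibbs measure $\mu$, and a local perturbation of its game, with stationary distribution $\rho$, such that
$$H(\rho|\mu)\ge|\mc V|^{1-\delta}.$$
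\end{thm}

\section{Construction of the games}

We use four parameters: an integer $p\ge128$, an odd integer $q$, a real $\beta$ and an integer $M$. Each is taken large in terms of the preceding ones. With an absolute constant $C_0\ge2$, fixed in Section \ref{sec:end}, set for $k\ge0$
\be\label{eq:param}
\begin{gathered}
K_k=(2^kM)^{1/C_0},\qquad b_k=\log K_k,\\
\Lambda_k=M^3(2p)^k,\qquad\tau=1/(2M).
\end{gathered}\ee
Let $\ell_k$ be the least odd positive integer with $B_k:=\beta\ell_k^2/2\ge b_k$. For large $M$,
\be\label{eq:slow}b_k\le b_{k+1}\le2b_k,\quad B_k\le2b_k,\quad\ell_{k+1}\le2\ell_k.\ee

\subsection{Layers}
A \emph{layer} is a majority game on a cube $Q$ of odd side $\ell$. Its Gibbs measure $\nu$ gives $\sigma\in\{\pm1\}^Q$ a weight $\exp(-\beta)$ for each nearest-neighbour edge of $Q$ whose endpoints disagree. Let $s(\sigma)$ be the majority action, called the \emph{sign}, and let $m(\sigma)$ be the fraction of players in the minority. Put $B=\beta\ell^2/2$.

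\begin{lem}\label{lem:layer}
(i) For every function $F$,
\begin{multline*}
\sum_{\sigma,\sigma'}\nu(\sigma)\nu(\sigma')(F(\sigma)-F(\sigma'))^2\\
\le\ell^3\exp(12B)\;\E_\nu\sum_{i\in Q}(dF)_i^2.
\end{multline*}
(ii) For every $\eta>0$, if $\beta$ is large in terms of $\eta$ alone, then $\E_\nu\exp(Bm)\le\exp(\eta B)$.
\end{lem}
\begin{pf}
(i) Exchange the coordinates of $\sigma$ and $\sigma'$ one at a time, in lexicographic order. An initial segment of $Q$ has at most $3\ell^2$ boundary edges. Each partial exchange is therefore a bijection of pairs that changes $\nu\otimes\nu$ by a factor of at most $\exp(6\beta\ell^2)$. Apply Cauchy--Schwarz along the $\ell^3$ steps.

(ii) Call two edges adjacent if they lie in a common unit square. Call \emph{contours} the connected components of the set of disagreeing edges. A contour $\gamma$ meets every unit square in an even number of edges. So it is the edge boundary of a set $I_\gamma\subset Q$ with $|I_\gamma|\le\ell^3/2$.

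By \cite{BL}, a set $I$ with $|I|\le\ell^3/2$ has at least $\min_{r=1,2,3}r|I|^{1-1/r}\ell^{3/r-1}\ge|I|^{2/3}$ boundary edges. Hence $|I_\gamma|\le\min\{|\gamma|^{3/2},\ell|\gamma|\}$.

Switching all actions in $I_\gamma$ erases exactly $\gamma$. It follows that $\ell^3m\le\sum_\gamma|I_\gamma|$, and that a given family of contours occurs with probability at most $\prod\exp(-\beta|\gamma|)$. Expanding the product over contours,
$$\log\E_\nu\exp(Bm)\le\sum_\gamma\exp(-\beta|\gamma|)\big(\exp(B|I_\gamma|/\ell^3)-1\big).$$
We have $B|I_\gamma|/\ell^3\le\beta|\gamma|/2$, and there are at most $3\ell^3\,33^r$ possible contours of size $r$. Using $\exp(a)-1\le a\exp(a)$, the sum is at most $3B\sum_{r\ge1}33^rr^{3/2}\exp(-\beta r/2)\le\eta B$. \qed
\end{pf}

By Jensen's inequality $\E_\nu m\le\eta$. So each of the two events $\{s=\pm1,\ m\le2\eta\}$ has probability at least $1/4$. We write $\nu^\pm\le4\nu$ for $\nu$ conditioned on them.

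\subsection{Machines}
A \emph{machine} consists of \emph{joints} $v$ and \emph{rotors} $e$. Each rotor has an integer incidence vector $\partial e$, supported on one or two joints. We write $\mathbf 1_v$ for the unit vector at $v$.

A \emph{funnel} of depth $n$ is obtained from the rooted tree of depth $n$ in which every internal vertex has $p^2$ children. The root $o$ is a joint. It carries a \emph{root rotor} with $\partial e=\mathbf 1_o$, and both have level $0$. Each tree edge from a vertex $v_0$ of depth $k-1$ to a child is replaced by a \emph{shaft} of level $k$. The shaft has joints $v_1,\dots,v_{\Lambda_k}$, the last being the child, and $\Lambda_k$ rotors with incidence vectors
$$2\cdot\mathbf 1_{v_1}-\mathbf 1_{v_0},\qquad\mathbf 1_{v_{r+1}}-\mathbf 1_{v_r}\quad(1\le r<\Lambda_k).$$
We use two machines.
\begin{itemize}
\item The \emph{single machine} is one funnel. Its root rotor is called the \emph{driver}.
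\item The \emph{double machine} has two funnels, whose root rotors are the \emph{driver} and the \emph{receiver}. Corresponding leaves $v,v'$ are connected by a \emph{bridge}, which is a rotor of level $n$ with $\partial e=-\mathbf 1_v-\mathbf 1_{v'}$.
\end{itemize}
For a rotor or joint of level $k$, we write $b_e$ or $b_v$ for $b_k$.

\subsection{Embedding in the lattice}
Label the vertices of depth $k$ by $a\in\{0,\dots,p^k-1\}^2$, so that the children of $a$ are $pa+a'$ with $a'\in\{0,\dots,p-1\}^2$. Place vertex $a$ at $(2^k\ell_0a,H_k)\in\Z^3$, where $H_0=0$ and $H_k=H_{k-1}+\Lambda_k\lfloor\ell_k/8\rfloor$. Space the joints of each shaft equally along the segment between its ends, and round to the lattice. In the double machine, the funnel of the receiver is placed in this way and that of the driver is its mirror image in the plane at height $H_n$.

Give a rotor $e$ of level $k$ a cube $Q_e$ of side $\ell_k$ centred at one of its joints. Let $Q_v$ be the intersection of the cubes of the rotors incident to $v$. A shaft of level $k$ moves horizontally by at most $\ell_0(2p)^k\le\Lambda_k$, so consecutive joints are at distance at most $\ell_k/8$. Hence $|Q_v|\ge|Q_e|/64$ whenever $e$ is incident to $v$.

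At a fraction $\lambda$ of its length, a shaft of level $k$ has horizontal position
$$2^{k-1}\ell_0\big((1-\lambda+2p\lambda)a+2\lambda a'\big).$$
For fixed $a'$ and $\lambda$, these points are at least $2^{k-1}\ell_0\ge\ell_k/2$ apart. Successive heights are $\lfloor\ell_k/8\rfloor$ apart. So every lattice point lies in $O(p^2)$ cubes $Q_e$.

Rotor $e$ consists of $q$ layers on $Q_e$. Its players are the triples $(e,l,y)$ with $l\in\Z_q$ and $y\in Q_e$. At most $L=O(p^2q)$ players share a point $y$, and we put them at distinct points $(Ly_1+r,y_2,y_3)$ with $0\le r<L$. We do this once for the funnel of infinite depth, so that its placement does not depend on $n$. Finally we fill a cube $\mc V_n$ of side $O(\sqrt n\,(2p)^n)$, centred at the origin, with indifferent players. They play no role below.

\subsection{The potential}
Let $w=\exp(2\pi\sqrt{-1}/q)$ and define
\begin{gather*}
z_e(y)=\sum_{l\in\Z_q}x_{(e,l,y)}w^l,\qquad\zeta(z)=\frac{z}{\max\{|z|,q/8\}},\\
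P_v(y)=\prod_e\zeta(z_e(y))^{\partial e(v)},\qquad A(P)=|P|(\arg P)^2.
\end{gather*}
Here the exponent $-1$ denotes complex conjugation, $\arg$ takes values in $(-\pi,\pi]$, and $\arg0=0$. For an integer vector $t$ indexed by the joints, called a \emph{twist}, put
\begin{align*}
W_t={}&10^{-2}\sum_eb_e\avg_{y\in Q_e}\big(q/4-|z_e(y)|\big)_+\\
&+10^{-6}\sum_vb_v\avg_{y\in Q_v}qA\big(w^{t_v}P_v(y)\big),
\end{align*}
and let $W=W_0$. The first sum keeps $z_e$ away from zero, so that the rotor has an angle. The second ties together the angles that meet at a joint. The potential is
$$\phi^n=-\beta\cdot\#\{\text{disagreeing edges in all layers}\}-W.$$
Since $b_k\le\beta\ell_k^2/2$, its range and strength are bounded independently of $n$. The funnel of infinite depth defines in the same way a potential $\phi$ on $\Z^3$, and $\phi^n_{\mc C}=\phi_{\mc C}$ for each $\mc C$ and all large $n$.

The function $A$ is $12$-Lipschitz and $\zeta$ is $(8/q)$-Lipschitz. So $qA(w^{t_v}P_v)$ is $192$-Lipschitz in each $z_e$. Consequently, if $x$ and $x'$ differ only in rotor $e$,
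\be\label{eq:lip}|W(x)-W(x')|\le\frac{b_e}2\avg_{y\in Q_e}|z_e(y)-z_e'(y)|.\ee
In particular, switching a fraction $m$ of one layer changes $W$ by at most $b_em$.

Let $S_e$ be the bijection of $\mc X$ that moves the content of layer $l$ of rotor $e$ to layer $l+1$, for all $l$. It multiplies $z_e$ by $w$. We have
\be\label{eq:sym}W_t\circ S_e=W_{t+\partial e},\qquad|W_{t+\mathbf 1_v}-W_t|\le b_v.\ee

\subsection{The perturbation}
Let $\ov z_e$ and $\ov P_v$ be the values of $z_e$ and $P_v$ when every layer is replaced by its sign, and let $\psi_v=\arg\ov P_v$. Define a form $\omega^e$ as follows. For a player $i$ of rotor $e$, $\omega^e_i(x)\in(-\pi,\pi)$ is the angle from $\ov z_e(x)$ to $\ov z_e(x^i)$. It is set to zero if one of these vectors vanishes or if they point in opposite directions. For the other players, $\omega^e_i=0$.

The game $u^n$ is obtained from $u^{\phi^n}$ by adding $-\frac\tau2\omega_i^{\rm dr}$ to the utility of each player $i$ of the driver. Thus
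\be\label{eq:du}du^n=d\phi^n+\tau\omega^{\rm dr}.\ee
The driver has bounded diameter. After enlarging $R$, the game $u^n$ is therefore a local perturbation. For the double machine, $(u^n)_{n\ge2}$ is a receding perturbation of $\phi$.

\section{Proofs of the main results}

Fix a machine. Let $\mu\propto\exp\phi^n$, let $\rho$ be the stationary distribution of $u^n$, and write $h=f^2=\rho/\mu$ with $f>0$.

The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $K$ for $K_k$ at the level under discussion. Since $M$ is chosen last, we may assume that $K$ exceeds $\ell_k^3$ and any given quantity that depends only on $p,q,\beta$. The constants $C,c$ rely on the sequence $(b_k)$ only through \eqref{eq:slow}. In particular they do not depend on $C_0$.

Let $\tau_e=\tau$ for the driver and $\tau_e=0$ for the other rotors. The rates are bounded below in terms of $\beta$. So \eqref{eq:hell} and \eqref{eq:du} give, for each player $i$ of rotor $e$,
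\be\label{eq:flip}\sum_x\mu(x)\big(f(x^i)-\exp(\tau_e\omega_i^e(x)/2)f(x)\big)^2\le K\mc D_i.\ee
We say that joint $v$ is \emph{slipping}, and call this event $\mc B_v$, if $|\psi_v|\ge\pi-100/q$ or if some rotor incident to $v$ has $|\ov z_e|<q/8$.

\subsection{Transmission of torque}
Define
$$G(t)=\E_\rho\exp(W-W_t),\qquad g_v=\exp(W-W_{\mathbf 1_v}).$$
Then $G(0)=1$ and $0<g_v\le K$. For a set $\mc S$ of distinct joints, $G(\sum_{v\in\mc S}\mathbf 1_v)=\E_\rho\prod_{v\in\mc S}g_v$. The number $G(\mathbf 1_v)-1$ measures the torque at $v$. It can change across an undriven rotor only if that rotor dissipates.

\begin{lem}\label{lem:turn}
Let $e$ be a rotor of level $k$.

(i) Suppose that $e$ is not the driver, that $\|t\|_1\le4$, and that $t$ is supported on levels $k-1$ and $k$. Then
$$|G(t+\partial e)-G(t)|\le K^C\sqrt{\mc D_e}.$$
(ii) If $e$ is the driver and $o$ is its joint, then
$$G(\mathbf 1_o)\le\exp(-2\pi\tau/q)+K^C\sqrt{\mc D_e}+K\rho(\mc B_o).$$
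\end{lem}
\begin{pf}
Write $S_e$ as a product of $q-1$ exchanges of consecutive layers. Carry out each exchange point by point, in lexicographic order. An elementary step either does nothing or switches two specified actions. This gives a path from $x$ to $S_ex$ with at most $2q\ell_k^3$ switches.

After any given number of elementary steps, the current profile is a bijective function of $x$. Its weight under $\mu$ is within a factor $K^C$ of $\mu(x)$, for two reasons. First, at most two layers are partly exchanged, so the number of disagreeing edges has changed by at most $6\ell_k^2$. Second, each $z_e(y)$ has moved by at most $2q|1-w|\le4\pi$, so \eqref{eq:lip} applies. The same conclusion holds between the two switches of a step.

Let $\Omega(x)$ be the sum of $\omega^e$ along the path. All its partial sums are at most $K^2$ in absolute value, so their products with $\tau_e$ are at most $1$. Telescoping, Cauchy--Schwarz and \eqref{eq:flip} give
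$$\sum_x\mu(x)\big(f(S_ex)-\exp(\tau_e\Omega(x)/2)f(x)\big)^2\le K^C\mc D_e.$$

Put $\mu_t=\mu\exp(W-W_t)$. By \eqref{eq:sym}, $\mu_t\circ S_e=\mu_{t+\partial e}\le K^C\mu$. Thus $G(t)=\sum_x\mu_{t+\partial e}(x)h(S_ex)$. We also have $\sum_x\mu(x)h(S_ex)\le K^C$. Factoring the difference of squares and using Cauchy--Schwarz again,
$$\Big|G(t)-\sum_x\mu_{t+\partial e}(x)\exp(\tau_e\Omega(x))h(x)\Big|\le K^C\sqrt{\mc D_e}.$$
This proves (i).

For (ii) take $t=0$, which gives $\E_\rho[g_o\exp(\tau\Omega)]\le1+K^C\sqrt{\mc D_e}$. Along the path, $\ov z_e$ stays within $4\pi+4$ of its initial value, and it ends multiplied by $w$. Outside $\mc B_o$ its initial modulus is at least $q/8$, so $\Omega=2\pi/q$ there. Since $0<g_o\le K$, the claim follows. \qed
\end{pf}

In a funnel, let $a_k$ be the average of $G(\mathbf 1_v)-1$ over the $p^{2k}$ tree vertices of depth $k$. Let $\ov a_k$ be the same average over all joints of level $k$. In the double machine, primes refer to the funnel of the receiver.

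\begin{lem}\label{lem:gear}
For $1\le k\le n$, put
$$\epsilon_k=K_k^C\Big(p^{-k}\sqrt{\Lambda_k\mc D}+1/\Lambda_k\Big).$$
In each funnel, $|\ov a_k-a_k|\le\epsilon_k$ and $a_{k-1}\ge2a_k-\epsilon_k$. In the double machine, moreover, $a_n+a_n'\ge-\epsilon_n$.
\end{lem}
\begin{pf}
Consider a shaft of level $k$ from $v_0$ to $v$, and let $\ov g$ be the average of $g$ over its $\Lambda_k$ joints. Write $\approx$ for equality up to $K^C(\sum_e\sqrt{\mc D_e}+1/\Lambda_k)$, where the sum is over the rotors used.

Lemma \ref{lem:turn}(i) moves a unit twist along the shaft. Hence $\E_\rho\ov g\approx G(\mathbf 1_v)$. The first rotor turns a unit twist at $v_0$ into two unit twists, which can then be moved to any two joints of the shaft. Coinciding joints make up a fraction $1/\Lambda_k$ of all pairs, so $\E_\rho\ov g^2\approx G(\mathbf 1_{v_0})$. Now use $\ov g^2-1\ge2(\ov g-1)$ and average over the shafts. A machine has at most $3p^{2k}\Lambda_k$ rotors of level $k$, so
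$$p^{-2k}\sum_{e\text{ of level }k}\sqrt{\mc D_e}\le p^{-k}\sqrt{3\Lambda_k\mc D}.$$
This proves the first two claims.

For two shafts joined by a bridge, let $Y=\ov g\,\ov g'$. A unit twist on each shaft can be moved to the leaves and cancelled by the bridge. The same can be done with two on each. Hence $\E_\rho Y\approx1$ and $\E_\rho Y^2\approx1$. Now
$$\ov g+\ov g'\ge2\sqrt Y\ge3Y-Y^2,$$
because $2y-3y^2+y^4=y(y-1)^2(y+2)\ge0$ for $y\ge0$. Take expectations and average over the bridges. \qed
\end{pf}

\subsection{Slipping is rare}
The next lemma is the key estimate. A slipping joint can reach profiles that are more likely by a factor $K^{cq}$, while crossing barriers of only $K^C$. The gap between these exponents is the reason for building a rotor from many layers.

Call two joints adjacent if they share a rotor. Let $\mc N(v)$ be the set of rotors incident to a joint at most two steps from $v$.

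\begin{lem}\label{lem:slip}
For every joint $v$,
$$\rho(\mc B_v)\le K^C\big(\mc D_{\mc N(v)}+K^{-cq}\big).$$
\end{lem}
\begin{pf}
Let $\mc L$ be the set of layers of the rotors in $\mc N(v)$. Its size is bounded in terms of $p$ and $q$. The event $\mc B_v$ depends only on the signs of these layers. So it suffices to bound the probability of one sign pattern $s^0$ for which $\mc B_v$ occurs.

\emph{Step 1: a descending path of signs.} Suppose for the moment that the layers in $\mc L$ are constant, with signs $s^0$. We find a sequence of at most $q^2$ sign changes along which $W$ never rises more than $Cb_v$ above its initial value, and at whose end it has changed by at most $(C-cq)b_v$. Only one rotor is changed, and every term of $W$ that contains it involves only layers in $\mc L$.

Suppose first that some rotor $e$ incident to $v$, or to an adjacent joint, has $|\ov z_e|<q/8$. Let $s_l$ be its signs, and let $\chi_l$ be the component of $w^l$ in the direction of $\ov z_e$ (any direction if $\ov z_e=0$). As long as $|\ov z_e|\le q/4$, some $l$ has $s_l\chi_l\le-1/10$. Otherwise we would have
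$$|\ov z_e|=\sum_ls_l\chi_l\ge\sum_l(\chi_l^2-1/5)=3q/10.$$
Changing this sign moves $\ov z_e$ by $2$ and increases its modulus by at least $1/5$. We make $\lfloor q/16\rfloor$ such changes, so the modulus stays below $q/4$. Each change lowers the first sum in $W$ by at least $2\cdot10^{-3}b_e$. It raises each of at most two joint terms by at most $10^{-6}\cdot2b_e\cdot384$. So it lowers $W$ by at least $4\cdot10^{-4}b_e$.

Otherwise $|\ov P|=1$ at $v$ and at all adjacent joints, and $|\psi_v|\ge\pi-100/q$. Take a rotor $e$ incident to $v$, and let $v'$ be its other joint, if there is one. Apply $S_e$, or its inverse, $\lfloor q/64\rfloor$ times. Choose the direction in which $\psi_{v'}$ initially moves towards zero. If $\psi_{v'}=0$ or $v'$ is absent, either direction will do.

After a rotation by an angle $\theta\le1/10$, we have $|\psi_v|\le\pi-\theta+100/q$, while $\psi_{v'}^2$ has grown by at most $4\theta^2$. Since $b_{v'}\le2b_v$, the change in $W$ is at most
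$$10^{-6}b_v\big(q(-2\pi\theta+9\theta^2)+C\big)\le10^{-6}b_v(C-5q\theta).$$
Each shift is performed by exchanging consecutive signs. During it $\ov z_e$ moves by at most $4\pi+4$, so $W$ varies by at most $Cb_v$. This completes Step 1.

\emph{Step 2: resampling one layer.} Fix a layer of a rotor $e$, and let $x^\sigma$ be $x$ with this layer replaced by $\sigma$. We claim that
\be\label{eq:resample}\sum_{x,\sigma}\mu(x)\nu(\sigma)\big(h(x)-6h(x^\sigma)\big)_+\le K^C\mc D_e.\ee
Fix the actions outside the layer. On switches inside it, $\tau_e\omega^e=d\kappa$, where $\kappa$ depends only on the sign of the layer and $|\kappa|\le1/2$. Put $\tilde f=\exp(-\kappa/2)f$. By \eqref{eq:lip}, the conditional law of the layer under $\mu$ is within a factor $K^C$ of $\nu$. So Lemma \ref{lem:layer}(i) and \eqref{eq:flip} give
$$\sum_{x,\sigma}\mu(x)\nu(\sigma)(\tilde f(x)-\tilde f(x^\sigma))^2\le K^C\mc D_e.$$
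Since $h(x)\le6h(x^\sigma)+4(\tilde f(x)-\tilde f(x^\sigma))^2$, we obtain \eqref{eq:resample}.

\emph{Step 3: following the path.} Let $\lambda_0$ be the restriction of $\mu$ to the pattern $s^0$, without normalization. First replace the layers of $\mc L$ one at a time by independent samples from $\nu^\pm$, keeping their signs. Then perform the sign changes of Step 1, again drawing each new layer from $\nu^\pm$. Let $\lambda_r$ be the measure after $r$ replacements, for $0\le r\le T$. The number $T$ is bounded in terms of $p$ and $q$.

Let $\mc S$ be the set of layers replaced by time $r$. For $x'$ in the support of $\lambda_r$,
$$\frac{\lambda_r(x')}{\mu(x')}\le4^{|\mc S|}\sum_x\exp\big(W(x')-W(x)\big)\prod_{l\in\mc S}\nu(x_l).$$
The sum is over the profiles $x$ with pattern $s^0$ that agree with $x'$ outside $\mc S$. In both $x$ and $x'$, replace the layers of $\mc S$ by their signs. By \eqref{eq:lip},
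$$W(x')-W(x)\le\Delta_r+\sum_{l\in\mc S}B_l\big(m(x_l)+2\eta\big).$$
Here $B_l\le4b_v$ is the parameter of layer $l$. The number $\Delta_r$ is zero in the first phase, and in the second it is the change of $W$ in Step 1.

Choose $\eta$, in terms of $p$ and $q$, so that $12\eta|\mc L|\le1$ for every joint. Then choose $\beta$ as in Lemma \ref{lem:layer}(ii). That lemma gives $\lambda_r\le4^{|\mc L|}\exp(\Delta_r+b_v)\mu$. Hence
$$\lambda_r\le K^C\mu\quad\text{for all }r,\qquad\lambda_T\le K^{C-cq}\mu.$$
Write $\lambda_r(h)=\sum_x\lambda_r(x)h(x)$. The first bound, together with $\nu^\pm\le4\nu$ and \eqref{eq:resample}, gives
$$\lambda_{r-1}(h)\le6\lambda_r(h)+K^C\mc D_{\mc N(v)}.$$
The second gives $\lambda_T(h)\le K^{C-cq}$. Since $\lambda_0(h)=\rho(s^0)$ and $6^T\le K$, the lemma follows. \qed
\end{pf}

\subsection{Conclusion of the proofs}\label{sec:end}
For each joint consider the form
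$$\alpha^v=\sum_e\partial e(v)\,\omega^e-d\psi_v.$$
It is bounded by $4\pi$ and is supported on the rotors incident to $v$. If $x\notin\mc B_v$, a switch turns $\ov P_v$ by at most $64/q$. Then $\psi_v$ does not cross $\pm\pi$, and so $\alpha^v(x)=0$. By \eqref{eq:CS} and Lemma \ref{lem:slip},
\be\label{eq:alpha}|\langle\alpha^v\rangle|\le K^C\big(\mc D_{\mc N(v)}+K^{-cq}\big).\ee

We now fix $C_0$ so that $C_0-1$ exceeds the exponents $C$ in \eqref{eq:alpha} and in Lemmas \ref{lem:turn}--\ref{lem:slip}. We then take $q$ so large that $cq/C_0\ge\max\{13,\log_2(4p^3)\}$. There are at most $2M^3(2p^3)^k$ joints of level $k$. So \eqref{eq:param} gives
\be\label{eq:tiny}\sum_vK_{\mathrm{level}(v)}^{-cq}\le M^{-9}.\ee

The next lemma says that the machine can dissipate only if its receiver turns.

\begin{lem}\label{lem:balance}
In the double machine, $\mc D\le2\tau\langle\omega^{\rm rec}\rangle+M^{-9}$. In the single machine, $\mc D\le M^{-9}$.
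\end{lem}
\begin{pf}
Give a joint of level $k$ the weight $\gamma_v=2^{-k}$ in the funnel of the driver, and $\gamma_v=-2^{-k}$ in that of the receiver. Then $\sum_v\gamma_v\partial e(v)$ equals $1$ for the driver, $-1$ for the receiver, and $0$ for all other rotors. Since $\langle d\psi_v\rangle=0$, Proposition \ref{prop:diss} and \eqref{eq:du} give
$$\mc D=\tau\langle\omega^{\rm dr}\rangle=\tau\langle\omega^{\rm rec}\rangle+\tau\sum_v\gamma_v\langle\alpha^v\rangle.$$
The receiver term is absent in the single machine. We have $2^{-k}K_k^C\le M/K_0$, and each rotor belongs to at most $K_0$ sets $\mc N(v)$. By \eqref{eq:alpha} and \eqref{eq:tiny}, the last term is at most $\tau M(\mc D+M^{-9})$. Finally, $\tau M=1/2$. \qed
\end{pf}

We record what happens when the dissipation is small. \emph{Assume that $\mc D\le M^{-8}$.} Since $p\ge128$,
\be\label{eq:errors}
\begin{split}
\sum_{k=1}^n2^k\epsilon_k&\le M^{-3/2}\sum_{k\ge1}\Big(\frac{32}p\Big)^{k/2}+M^{-2}\sum_{k\ge1}\Big(\frac2p\Big)^k\\
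&\le2M^{-3/2}.
\end{split}\ee
Iterating Lemma \ref{lem:gear}, we get in each funnel
\be\label{eq:iterate}a_0\ge2^na_n-M^{-3/2}.\ee
At the driver, Lemmas \ref{lem:turn}(ii) and \ref{lem:slip} give, for large $M$,
\be\label{eq:driver}a_0\le\exp\Big(-\frac\pi{qM}\Big)-1+M^{-3}+2M^{-7}\le-\frac2{qM}.\ee

\textbf{Proof of Theorem \ref{theo:main}.}
Take the double machine and suppose that $\mc D\le M^{-8}$. Lemma \ref{lem:turn}(i), applied to the receiver with $t=0$, gives $a_0'\le M^{-3}$. By \eqref{eq:driver},
$$a_0+a_0'\le-2/(qM)+M^{-3}.$$
On the other hand, \eqref{eq:iterate}, the last claim of Lemma \ref{lem:gear} and \eqref{eq:errors} give
$$a_0+a_0'\ge-2^n\epsilon_n-2M^{-3/2}\ge-4M^{-3/2}.$$
For $M$ large in terms of $q$ these are contradictory. Hence $\mc D>M^{-8}$, and Lemma \ref{lem:balance} yields $\langle\omega^{\rm rec}\rangle\ge M^{-8}$ for every $n\ge2$.

Let $F=\sum_ic_i\omega_i^{\rm rec}$. This local function does not depend on $n$, and the rates in it are those of $u^\phi$. So it has mean zero under every Gibbs measure of $\phi$, while $\E_{\rho_n}F=\langle\omega^{\rm rec}\rangle\ge M^{-8}$. \qed

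\textbf{Proof of Theorem \ref{theo:entropy}.}
Take the single machine. By Lemma \ref{lem:balance}, inequalities \eqref{eq:errors}--\eqref{eq:driver} apply. With Lemma \ref{lem:gear} they give $2^n\ov a_n\le a_0+3M^{-3/2}$, and hence
$$\ov a_n\le-\gamma,\qquad\text{where }\gamma=2^{-n}/(qM).$$

Since $q$ is odd, the vectors $\partial e$ generate all twists modulo $q$, as one sees by induction from the root. By \eqref{eq:sym}, every $\mu_t$ is then the image of $\mu$ under a bijection. Thus $\E_\mu\prod_{v\in\mc S}g_v=1$ for every set $\mc S$ of joints.

Let $\lambda=\gamma/(2K_n^2)$ and
$$\Psi=\prod_{v\text{ of level }n}\big(1-\lambda(g_v-1)\big).$$
This is a multilinear polynomial in the $g_v$ that equals $1$ when all $g_v=1$. So $\E_\mu\Psi=1$, and Jensen's inequality gives $H(\rho|\mu)\ge\E_\rho\log\Psi$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $K_n^2\le2^nM$. Therefore
$$H(\rho|\mu)\ge p^{2n}\Lambda_n\big(\lambda\gamma-\lambda^2K_n^2\big)\ge\frac{(p^3/4)^n}{4q^2}.$$
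Moreover $|\mc V_n|=O(n^{3/2}(8p^3)^n)$. It remains to choose $p$ with $p^3/4>(8p^3)^{1-\delta}$ and to let $n$ grow. \qed

\section{Conclusion}
The potential--harmonic decomposition keeps a local perturbation local. We have shown that, from dimension three on, the logit dynamics need not do so. For suitable inhomogeneous potentials, a harmonic component on a bounded set sustains cyclic behaviour arbitrarily far away, and in the limit an exact potential game has a stationary measure that is not one of its Gibbs measures. The proof does not cover translation-invariant potentials, and in particular it says nothing about the majority game on $\Z^3$. We also do not know whether perturbing a single player suffices.

\begin{thebibliography}{99}
\bibitem[Arditti et al.(2020a)]{ACF} L.~Arditti, G.~Como, F.~Fagnani. Graphical games and decomposition. arXiv:2003.13123, 2020.
\bibitem[Arditti et al.(2020b)]{ACF2} L.~Arditti, G.~Como, F.~Fagnani. Separable games. arXiv:2003.13128, 2020.
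\bibitem[Arditti et al.(2020c)]{ACFV} L.~Arditti, G.~Como, F.~Fagnani, M.~Vanelli. Robustness of Nash equilibria in network games. arXiv:2004.12869, 2020.
\bibitem[Babichenko and Tamuz(2016)]{BT} Y.~Babichenko, O.~Tamuz. Graphical potential games. \emph{J. Econ. Theory} 163, 2016.
\bibitem[Ben-Yishai et al.(1995)]{BBS} R.~Ben-Yishai, R.~Lev Bar-Or, H.~Sompolinsky. Theory of orientation tuning in visual cortex. \emph{Proc. Natl. Acad. Sci. USA} 92, 1995.
\bibitem[Blume(1993)]{Blume} L.~Blume. The statistical mechanics of strategic interaction. \emph{Games Econ. Behav.} 5, 1993.
\bibitem[Bollob\'as and Leader(1991)]{BL} B.~Bollob\'as, I.~Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica} 11, 1991.
\bibitem[Brown et al.(2017)]{BBM} P.~N.~Brown, H.~P.~Borowski, J.~R.~Marden. Are multiagent systems resilient to communication failures? arXiv:1710.08500, 2017.
\bibitem[Candogan et al.(2011)]{CMOP} O.~Candogan, I.~Menache, A.~Ozdaglar, P.~A.~Parrilo. Flows and decompositions of games: harmonic and potential games. \emph{Math. Oper. Res.} 36, 2011.
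\bibitem[Candogan et al.(2013)]{COP} O.~Candogan, A.~Ozdaglar, P.~A.~Parrilo. Dynamics in near-potential games. \emph{Games Econ. Behav.} 82, 2013.
\bibitem[Cirel'son(1978)]{Cirelson} B.~S.~Cirel'son. Reliable storage of information in a system of locally interacting unreliable elements. \emph{Lecture Notes in Math.} 653, 1978.
\bibitem[Doyle and Snell(1984)]{DS} P.~G.~Doyle, J.~L.~Snell. \emph{Random Walks and Electric Networks}. MAA, 1984.
\bibitem[Holley(1971)]{Holley} R.~Holley. Free energy in a Markovian model of a lattice spin system. \emph{Comm. Math. Phys.} 23, 1971.
\bibitem[Holley and Stroock(1977)]{HS} R.~Holley, D.~Stroock. In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. \emph{Comm. Math. Phys.} 55, 1977.
\bibitem[Jerrum and Sinclair(1989)]{JS} M.~Jerrum, A.~Sinclair. Approximating the permanent. \emph{SIAM J. Comput.} 18, 1989.
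\bibitem[Kadanoff and Ceva(1971)]{KC} L.~P.~Kadanoff, H.~Ceva. Determination of an operator algebra for the two-dimensional Ising model. \emph{Phys. Rev. B} 3, 1971.
\bibitem[Kearns et al.(2001)]{KLS} M.~Kearns, M.~L.~Littman, S.~Singh. Graphical models for game theory. \emph{Proc. UAI}, 2001.
\bibitem[Lammers and Toninelli(2024)]{LT} P.~Lammers, F.~Toninelli. Non-reversible stationary states for majority voter and Ising dynamics on trees. \emph{Electron. J. Probab.} 29, 2024.
\bibitem[Liggett(1985)]{Liggett} T.~M.~Liggett. \emph{Interacting Particle Systems}. Springer, 1985.
\bibitem[Lin et al.(2023)]{LLS} N.~Lin, Y.~Liu, A.~Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246, 2023.
\bibitem[Schnakenberg(1976)]{Schnakenberg} J.~Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. \emph{Rev. Mod. Phys.} 48, 1976.
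\end{thebibliography}
\end{document}
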